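# A Short Proof of Consistency for Structured Estimation with Noisy Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asiaee T., Chaterjee and Banerjee showed that a linear model with noisy covariates can be estimated consistently under any norm regularizer, provided the noise covariance can be estimated. Their analysis imports bounds for sub-Gaussian processes that rest on the majorizing measure theorem. In this paper we prove their theorem from the definitions. We first place all random terms in one quadratic form, and show in a few lines that its shifted square root has sub-Gaussian increments. Next, we bound the supremum of such a process by a Gaussian width, using one telescoping sum and one change of measure. The resulting error bound is slightly stronger than the original, since it needs no lower bound on the regularization parameter and has the population restricted eigenvalue in its denominator.

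## 1 INTRODUCTION

Least squares has long been known to be biased when the features are measured with error. In the additive model one observes $(Z,\mathbf y)$, where

$$\mathbf y=X\boldsymbol\beta^*+\boldsymbol\epsilon,\qquad Z=X+W,\qquad X,W\in\mathbb R^{n\times p}.\tag{1.1}$$

An independent copy $W_0$ of the noise allows the bias to be removed. Put $\hat\Sigma_{\mathbf w}=\frac1nW_0^TW_0$ and $\hat\Gamma=\frac1nZ^TZ-\hat\Sigma_{\mathbf w}$. For a norm $R$, the noisy regularized M-estimator (NRME) is any global solution of the possibly non-convex program

$$\hat{\boldsymbol\beta}\in\operatorname*{argmin}_{R(\boldsymbol\beta)\le R(\boldsymbol\beta^*)}\ \tfrac12\boldsymbol\beta^T\hat\Gamma\boldsymbol\beta-\tfrac1n\boldsymbol\beta^TZ^T\mathbf y+\lambda R(\boldsymbol\beta).\tag{1.2}$$

The main result of Asiaee T., Chaterjee and Banerjee [2, Theorem 4] concerns the error $\Delta=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$. In notation recalled below, it states that

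$$\|\Delta\|_2\le\frac{2c\,\Psi(C_r)}{\kappa}\,\frac{\omega(\Omega_R)}{\sqrt n}\quad\text{with probability at least } 1-c_3e^{-c_4\omega^2(A_w)}.\tag{1.3}$$

Here $\lambda$ is of order $\omega(\Omega_R)/\sqrt n$, as in their proof. The factor $\frac12$ in (1.2) appears in [2, Table 1] but is missing from [2, (4.27)]. We restore it, since otherwise the population loss is minimized at $\boldsymbol\beta^*/2$.

We give a self-contained proof of (1.3) based on three simplifications. First, we append the residual to the design as an extra column, so that one deviation bound controls both the restricted eigenvalue (RE) and the gradient of the loss. Second, we add a constant to the centered quadratic form before taking its square root, which handles all increments and all covariances in one computation. Finally, we pass from increments to Gaussian width directly, without nets, partitions or majorizing measures. The probabilistic tools are the inequalities of Markov, Jensen and Cauchy–Schwarz.

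Section 2 reviews earlier proofs and the ideas we take from them. Section 3 describes the error set and proves two general lemmas. Section 4 proves consistency, and Section 5 concludes.

**NOTATION AND PRELIMINARIES:** We write $B$ for the closed Euclidean unit ball and $\Omega_R$ for the unit ball of $R$. The Gaussian width of a set $T$ is $\omega(T)=\mathbb E\sup_{\mathbf u\in T}\langle\mathbf g,\mathbf u\rangle$, with $\mathbf g$ standard Gaussian. The infimum and supremum of $\mathbf u^TM\mathbf u$ over $\mathbf u\in A$ are $\lambda_{\min}(M|A)$ and $\lambda_{\max}(M|A)$.

For a random variable, $\|v\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{v^2/s^2}\le2\}$, and for a random vector, $\|\mathbf v\|_{\psi_2}=\sup_{\mathbf u\in B}\|\langle\mathbf v,\mathbf u\rangle\|_{\psi_2}$. This agrees with the moment definition in [2] up to absolute factors [19, Lemma 5.5].

The assumptions are those of [2]. The rows of $X,W,W_0$ and the entries of $\boldsymbol\epsilon$ are independent and centered. Rows of $X$ have covariance $\Sigma_{\mathbf x}$ and $\psi_2$ norm at most $K_{\mathbf x}$. Rows of $W$ and $W_0$ have covariance $\Sigma_{\mathbf w}$ and $\psi_2$ norm at most $K_{\mathbf w}$. Also $\|\epsilon_i\|_{\psi_2}\le K_\epsilon$, and the problem is scaled so that $\|\boldsymbol\beta^*\|_2=1$. We abbreviate

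$$K=K_{\mathbf x}+K_{\mathbf w},\qquad \sigma=K+K_\epsilon .$$

## 2 RELATED WORK

Subtracting the noise covariance from the Gram matrix was studied for sparse regression in [5, 11, 14]. Program (1.2) with the $l_1$ norm is due to Loh and Wainwright [11], and [2] extended it to all norms. The proof in [2] bounds the dual norm of the gradient term by term, and then derives an RE condition from separate bounds for $X$, $W$ and $W_0$. Both parts invoke [4], and through it generic chaining and Talagrand's majorizing measure theorem [17].

The shortest alternative we know that uses existing results goes through the matrix deviation inequality of Liaw, Mehrabian, Plan and Vershynin [9]. Following Schechtman [15], they prove that $\|G\mathbf u\|_2-\sqrt n\|\mathbf u\|_2$ has sub-Gaussian increments when $G$ has isotropic sub-Gaussian rows. They treat one vector, then two unit vectors, then two general vectors, and reach invertible covariances by whitening. Our Lemma 2 takes from them the use of a square root and the split into two regimes. The shift under the root makes all of these reductions unnecessary.

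Table 1: Comparison of routes to (1.3)

| Route | Control of the random terms | Passage to Gaussian width |
|---|---|---|
| [2], using [4] | Separate gradient and RE analyses | Generic chaining and majorizing measures |
| Using [9] | Increment theorem in several stages, then whitening | Chaining tail bound [6] and majorizing measures |
| This paper | One increment computation (Lemma 2) | Proved directly (Lemma 3) |

The passage to Gaussian width is Talagrand's comparison theorem, which has several recent proofs. Liu [10] reduces it to stationary processes by tensorization; see also [18]. The short proof of the convex order version in [16] assumes it. Zadik [20] proves the majorizing measure theorem by writing the width as an integrated least squares error, and a closely related identity is due to Pathak and Zhivotovskiy [13].

Closest to our Lemma 3 is the work of Khribch and Chérief-Abdellatif [8], who obtain the comparison from posterior means, mutual information and optimal transport. They also report a note of Zhivotovskiy based on projection integrals and testing, which we have not seen and which may overlap with that lemma.

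The statement of Lemma 3 is therefore known, and its plan of observing a point in Gaussian noise at increasing signal levels is that of [8, 20]. Inequality (3.10) is a dyadic form of [20, Proposition 2.3]. The change of measure is the Donsker–Varadhan inequality [7], used across scales as in [1, 3]. Our simplification is to compare the observations with one explicit random walk. This removes priors, posteriors and transport, and gives the tail bound along with the width. Lastly, restricting attention to the directions of large errors, as in Lemma 1, is a standard localization [12].

## 3 STRUCTURED ESTIMATION

### 3.1 ERROR SET

As in [2], let

$$E_w=\{\mathbf v:R(\boldsymbol\beta^*+\mathbf v)\le R(\boldsymbol\beta^*)\},\qquad A_w=\mathrm{Cone}(E_w)\cap S^{p-1}.$$

The set $C_r$ in (1.3) is the cone generated by $\{\mathbf v:R(\boldsymbol\beta^*+\mathbf v)\le R(\boldsymbol\beta^*)+R(\mathbf v)/\alpha\}$ for some $\alpha>1$, and $\Psi(C_r)$ is the supremum of $R$ on $C_r\cap S^{p-1}$. We put

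$$\Psi=\sup_{\mathbf u\in A_w}R(\mathbf u),\qquad\mu=\lambda_{\min}(\Sigma_{\mathbf x}|A_w),\qquad\mathbf h=\tfrac1nZ^T\mathbf y-\hat\Gamma\boldsymbol\beta^*.$$

Since $A_w\subseteq C_r$, we have $\Psi\le\Psi(C_r)$.

**Lemma 1 (Error Set)** *For $\lambda\ge0$, the error of (1.2) lies in $E_w$ and satisfies*

$$\tfrac12\Delta^T\hat\Gamma\Delta\le\langle\mathbf h,\Delta\rangle+\lambda R(\Delta).\tag{3.4}$$

*Moreover, for every $\rho>0$,*

$$A(\rho):=\{\mathbf v/\|\mathbf v\|_2:\mathbf v\in E_w,\ \|\mathbf v\|_2>\rho\}\ \subseteq\ \min\{1,2/\rho\}\,\Psi\,\Omega_R.\tag{3.5}$$

*Proof.* Feasibility gives $\Delta\in E_w$. Comparing the objective at $\hat{\boldsymbol\beta}$ and $\boldsymbol\beta^*$, and using $R(\boldsymbol\beta^*)-R(\hat{\boldsymbol\beta})\le R(\Delta)$, gives (3.4). For (3.5), note first that $A(\rho)\subseteq A_w\subseteq\Psi\Omega_R$. Also $-\boldsymbol\beta^*\in A_w$, so every $\mathbf v\in E_w$ has $R(\mathbf v)\le2R(\boldsymbol\beta^*)\le2\Psi$. ∎

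### 3.2 SUB-GAUSSIAN INCREMENTS

A quadratic form in sub-Gaussian vectors has only sub-exponential increments. Its shifted square root does better.

**Lemma 2 (Increments)** *Let $G$ have $n$ independent rows of $\psi_2$ norm at most $1$, and for $\mathbf u\in B$ set*

$$F(\mathbf u)=\big(2n+\|G\mathbf u\|_2^2-\mathbb E\|G\mathbf u\|_2^2\big)^{1/2}.\tag{3.6}$$

*Then for all $\mathbf u,\mathbf v\in B$ and $\theta>0$,*

$$\mathbb E\exp\big(\theta|F(\mathbf u)-F(\mathbf v)|\big)\le2\exp\big(2\theta^2\|\mathbf u-\mathbf v\|_2^2\big).\tag{3.7}$$

*Proof.* A variable of $\psi_2$ norm at most $1$ has second moment at most $1$, so $F(\mathbf u)^2\ge n+\|G\mathbf u\|_2^2$. For $\mathbf u\ne\mathbf v$ let

$$\mathbf a=G\,\frac{\mathbf u+\mathbf v}2,\qquad\mathbf b=G\,\frac{\mathbf u-\mathbf v}{\|\mathbf u-\mathbf v\|_2},\qquad V=\langle\mathbf a,\mathbf b\rangle-\mathbb E\langle\mathbf a,\mathbf b\rangle.$$

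Then $F(\mathbf u)^2-F(\mathbf v)^2=2\|\mathbf u-\mathbf v\|_2V$, while $F(\mathbf u)+F(\mathbf v)\ge2\max\{\sqrt n,\|\mathbf a\|_2\}$ and $|V|\le\|\mathbf a\|_2\|\mathbf b\|_2+n$. Hence

$$\zeta:=\frac{|F(\mathbf u)-F(\mathbf v)|}{\|\mathbf u-\mathbf v\|_2}\le\min\Big\{\frac{|V|}{\sqrt n},\ \|\mathbf b\|_2+\sqrt n\Big\}.\tag{3.8}$$

It suffices to show $\mathbb Ee^{\theta\zeta}\le2e^{2\theta^2}$ for all $\theta>0$.

Suppose $\theta\le\sqrt n$. We have $\mathbb Ee^{|a_ib_i|}\le\frac12\mathbb E(e^{a_i^2}+e^{b_i^2})\le2$. For $|s|\le1$, the power series gives $e^{sx}\le1+sx+s^2(e^{|x|}-1)$, so $\mathbb Ee^{sa_ib_i}\le\exp(s\,\mathbb Ea_ib_i+s^2)$. By independence $\mathbb Ee^{sV}\le e^{ns^2}$. Adding the cases $s=\pm\theta/\sqrt n$ gives $\mathbb Ee^{\theta\zeta}\le2e^{\theta^2}$.

Suppose $\theta>\sqrt n$. The second bound in (3.8) gives $\theta\zeta\le\|\mathbf b\|_2^2+\frac54\theta^2$, so $\mathbb Ee^{\theta\zeta}\le2^ne^{5\theta^2/4}\le e^{2\theta^2}$. ∎

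### 3.3 GAUSSIAN WIDTH BOUND

To bound $F(\mathbf u)$, we approach $\mathbf u$ through least squares estimates computed from increasingly accurate observations of it. The errors of these estimates control both the step lengths and the cost of replacing the path by a random walk that does not depend on $\mathbf u$.

**Lemma 3 (Comparison)** *Let $F$ be a random continuous function on $B$ satisfying (3.7). For nonempty $T\subseteq B$ and $t\ge1$, with probability at least $1-2e^{-t^2}$,*

$$\sup_{\mathbf u\in T}|F(\mathbf u)-F(\mathbf 0)|\le56\,\omega(T)+17t.$$

*Proof.* By continuity, and by taking increasing finite subsets with dense union, we may assume $T$ is finite. Let $\pi$ map each point to a nearest point of $T$, with ties broken in a fixed order, and let $r_k=2^kt$. Given a sequence of vectors $Y=(Y_k)_{k\ge1}$, put $U_0=\mathbf 0$, $U_k=\pi(Y_k)$ and

$$H_k=r_k|F(U_k)-F(U_{k-1})|-2r_k^2\|U_k-U_{k-1}\|_2^2 .$$

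Let $\mathbf g_1,\mathbf g_2,\dots$ be standard Gaussian vectors, independent of each other and of $F$. We use a reference law for $Y$, and one further law for each $\mathbf u\in T$:

$$P_\circ:\ Y_k=U_{k-1}+\mathbf g_k/r_k,\qquad\qquad P_{\mathbf u}:\ Y_k=\mathbf u+\mathbf g_k/r_k.$$

The expectations $\mathbb E_\circ$ and $\mathbb E_{\mathbf u}$ average over $Y$ only.

*The event.* By (3.7) and Fubini's theorem, $\mathbb E\,\mathbb E_\circ e^{H_k}\le2$. Markov's inequality and a union bound show that, with probability at least $1-2e^{-t^2}$,

$$\log\mathbb E_\circ e^{H_k}\le t^2+k\qquad\text{for all }k\ge1.\tag{3.9}$$

Fix a realization of $F$ satisfying (3.9), and any $\mathbf u\in T$. Let $e_k=\mathbb E_{\mathbf u}\|U_k-\mathbf u\|_2^2$.

*The errors.* For a standard Gaussian vector $\mathbf g$ and $r>0$, define

$$\phi(r)=\max_{\mathbf v\in T}\Big\{\langle\mathbf g,\mathbf v-\mathbf u\rangle-\frac r2\|\mathbf v-\mathbf u\|_2^2\Big\}.$$

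Then $0\le\mathbb E\phi(r)\le\omega(T)$. Completing the square shows that $\pi(\mathbf u+\mathbf g/r)$ attains the maximum. Using the maximizer for $r_k$ as a candidate for $r_{k-1}=r_k/2$ gives $\mathbb E\phi(r_{k-1})\ge\mathbb E\phi(r_k)+r_ke_k/4$. These inequalities telescope, and $e_0\le1$, so

$$J:=\sum_{k\ge0}r_ke_k\le t+4\,\omega(T).\tag{3.10}$$

In particular $e_k\to0$. Since $T$ is finite, $\mathbb E_{\mathbf u}F(U_k)\to F(\mathbf u)$.

*The change of measure.* The log-likelihood ratio of $(Y_1,\dots,Y_k)$ under $P_{\mathbf u}$ against $P_\circ$ is

$$\ell_k=\frac12\sum_{j=1}^kr_j^2\big(\|Y_j-U_{j-1}\|_2^2-\|Y_j-\mathbf u\|_2^2\big).$$

Since $\mathbf g_j$ is independent of $U_{j-1}$, we have $\mathbb E_{\mathbf u}\ell_k=\frac12\sum_{j=1}^kr_j^2e_{j-1}$. By Jensen's inequality and (3.9),

$$\mathbb E_{\mathbf u}(H_k-\ell_k)\le\log\mathbb E_{\mathbf u}e^{H_k-\ell_k}=\log\mathbb E_\circ e^{H_k}\le t^2+k.$$

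Divide by $r_k$ and use $\mathbb E_{\mathbf u}\|U_k-U_{k-1}\|_2^2\le2(e_k+e_{k-1})$ to get

$$\mathbb E_{\mathbf u}|F(U_k)-F(U_{k-1})|\le4r_k(e_k+e_{k-1})+\frac1{2r_k}\sum_{j=1}^kr_j^2e_{j-1}+\frac{t^2+k}{r_k}.$$

Now sum over $k\ge1$. As $r_k=2r_{k-1}$ and $\sum_{k\ge j}1/r_k=2/r_j$, the three terms contribute at most $12J$, $2J$ and $3t$. Thus $|F(\mathbf u)-F(\mathbf 0)|\le14J+3t$, and (3.10) finishes the proof. ∎

## 4 CONSISTENCY WITH ESTIMATED NOISE COVARIANCE

The random quantities in (3.4), $\hat\Gamma$ and $\mathbf h$, are blocks of a single matrix. We bound them together.

**Lemma 4 (RE Condition and Gradient)** *There is an absolute constant $C_1\ge1$ with the following property. Let $A\subseteq S^{p-1}$ be nonempty, let $t>0$, and suppose $\eta:=(\omega(A)+t)/\sqrt n\le1$. Then with probability at least $1-4e^{-t^2}$, every $\mathbf u\in A$ satisfies*

$$|\mathbf u^T(\hat\Gamma-\Sigma_{\mathbf x})\mathbf u|\le C_1K^2\eta,\qquad|\langle\mathbf h,\mathbf u\rangle|\le C_1K\sigma\eta.\tag{4.11}$$

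*Proof.* We may assume $t\ge1$, since otherwise the probability bound is negative. Because $\mathbf y-Z\boldsymbol\beta^*=\boldsymbol\epsilon-W\boldsymbol\beta^*$, each of the $n\times(p+1)$ matrices

$$G=\frac12\Big[\frac ZK,\ \frac{\mathbf y-Z\boldsymbol\beta^*}\sigma\Big],\qquad G_0=\frac12\Big[\frac{W_0}K,\ -\frac{W_0\boldsymbol\beta^*}\sigma\Big]$$

has independent rows of $\psi_2$ norm at most $1$. Multiplying out,

$$M:=\frac4n\big(G^TG-G_0^TG_0\big)=\begin{pmatrix}\hat\Gamma/K^2&\mathbf h/(K\sigma)\\ \mathbf h^T/(K\sigma)&*\end{pmatrix},$$

where $\mathbb E\hat\Gamma=\Sigma_{\mathbf x}$ and $\mathbb E\mathbf h=\mathbf 0$.

The set $T=\frac12(A\times\{-1,0,1\})$ lies in $B$ and has $\omega(T)\le\frac12(\omega(A)+1)$. By Lemmas 2 and 3, with probability at least $1-2e^{-t^2}$, the function (3.6) satisfies $|F-\sqrt{2n}|\le45\eta\sqrt n$ on $T$. Since $\eta\le1$, for all $\mathbf v\in T$,

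$$\big|\|G\mathbf v\|_2^2-\mathbb E\|G\mathbf v\|_2^2\big|=|F(\mathbf v)^2-2n|\le45(45+2\sqrt2)\,\eta n.$$

The same argument applies to $G_0$. On the intersection of the two events, the form $q(\mathbf v)=\mathbf v^T(M-\mathbb EM)\mathbf v$ therefore satisfies $|q|\le C_1\eta$ on $A\times\{-1,0,1\}$, for an absolute $C_1$. Both claims follow from

$$\mathbf u^T(\hat\Gamma-\Sigma_{\mathbf x})\mathbf u=K^2q(\mathbf u,0),\qquad\langle\mathbf h,\mathbf u\rangle=\frac{K\sigma}4\big(q(\mathbf u,1)-q(\mathbf u,-1)\big).\qquad∎$$

**Theorem 1** *Suppose $\mu>0$. Let $C=4C_1$ and*

$$t=\min\Big\{\Psi\,\omega(\Omega_R),\ \frac{\mu\sqrt n}{CK^2}\Big\}.$$

*With probability at least $1-4e^{-t^2}$, for every $\lambda\ge0$ and every solution of (1.2),*

$$\|\Delta\|_2\le\frac{2\Psi}\mu\Big(CK\sigma\,\frac{\omega(\Omega_R)}{\sqrt n}+2\lambda\Big).\tag{4.12}$$

*Proof.* Let $\rho=2CK^2\Psi\,\omega(\Omega_R)/(\mu\sqrt n)$. Since $K\le\sigma$, any error with $\|\Delta\|_2\le\rho$ satisfies (4.12). The direction of any other error lies in the deterministic set $A=A(\rho)\subseteq A_w$, which we may assume nonempty.

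By (3.5), $\omega(A)\le t$. Hence $\eta\le2t/\sqrt n\le\mu/(2C_1K^2)\le1$, where the last step uses $\mu\le K_{\mathbf x}^2$. Lemma 4 then gives, with the stated probability,

$$\mathbf u^T\hat\Gamma\mathbf u\ge\frac\mu2,\qquad\langle\mathbf h,\mathbf u\rangle\le\frac{CK\sigma\Psi\,\omega(\Omega_R)}{2\sqrt n}\qquad\text{for all }\mathbf u\in A.$$

Substitute $\Delta=\|\Delta\|_2\mathbf u$ in (3.4), divide by $\|\Delta\|_2$, and use $R(\mathbf u)\le\Psi$. This yields

$$\frac\mu4\|\Delta\|_2\le\frac{CK\sigma\Psi\,\omega(\Omega_R)}{2\sqrt n}+\lambda\Psi,$$

which is (4.12). ∎

For constants $c_1,c_2>0$, the quantity $\kappa$ defined in the proof of [2, Theorem 4] can be written as

$$\kappa=\mu-L\,\frac{\omega(A_w)}{\sqrt n},\qquad L=c_1\mu+c_2\big(\lambda_{\min}(\Sigma_{\mathbf w}|A_w)+\lambda_{\max}(\Sigma_{\mathbf w}|A_w)\big).\tag{4.13}$$

The sample size requirement there is $\kappa>0$. We recover that theorem for every choice of $c_1$ and $c_2$.

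**Corollary 1 (Theorem 4 of [2])** *If $\kappa>0$ and $0\le\lambda\le c_0\,\omega(\Omega_R)/\sqrt n$, then (1.3) holds with*

$$c=CK\sigma+2c_0,\qquad c_3=4,\qquad c_4=\min\Big\{1,\frac{L^2}{C^2K^4}\Big\}.$$

*Proof.* Since $0<\kappa\le\mu$ and $\Psi\le\Psi(C_r)$, (4.12) implies the error bound in (1.3). The inclusion $A_w\subseteq\Psi\Omega_R$ gives $\Psi\,\omega(\Omega_R)\ge\omega(A_w)$, and $\kappa>0$ gives $\mu\sqrt n>L\,\omega(A_w)$. Hence $t^2\ge c_4\,\omega^2(A_w)$. ∎

**Remark 1:** The proof never requires $\lambda$ to dominate the dual norm of $\mathbf h$. It therefore also covers the constrained estimator $\lambda=0$ and data-dependent choices of $\lambda$. Neither covariance matrix has to be invertible.

**Remark 2:** The constant $c_4$ is left unspecified in [2]. Ours equals $1$ once $c_1\ge CK^2/\mu$. If instead $c_1$ and $c_2$ are fixed numbers, then $c_4$ must depend on the distributions, as the following example shows.

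Take $R(\boldsymbol\beta)^2=\beta_1^2/p+\sum_{j\ge2}\beta_j^2$ and $\boldsymbol\beta^*=(0,1,0,\dots,0)$. Then $\Psi(C_r)\le1$ and $\omega(\Omega_R)\le\sqrt{2p}$, and $A_w$ is a hemisphere, so $\omega^2(A_w)\sim p$. Let each row of $X,W,W_0$ be standard Gaussian with probability $\delta$ and zero otherwise. Let $n=mp$ for a fixed integer $m\ge4(c_1+2c_2)^2$. Then $\kappa\ge\delta/2$, so $\lambda$ and the error bound in (1.3) stay bounded as $p\to\infty$.

With probability $(1-\delta)^{2n}$, independently of $W_0$, we have $Z=0$, and the objective is $-\frac12\boldsymbol\beta^T\hat\Sigma_{\mathbf w}\boldsymbol\beta+\lambda R(\boldsymbol\beta)$. With probability tending to one, $\hat\Sigma_{\mathbf w}$ has bounded operator norm [19] and its first diagonal entry exceeds $\delta/2$. Comparison with the feasible point $(\sqrt p,0,\dots,0)$ then forces $\|\hat{\boldsymbol\beta}\|_2\to\infty$. So (1.3) requires $c_4\le-2m\log(1-\delta)$, which tends to zero with $\delta$.

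## 5 CONCLUSION

We have proved the consistency theorem of [2] for every norm and for general sub-Gaussian designs and noise, with the original rate, sample size requirement and form of the failure probability. The gradient and the RE condition are read off one quadratic form. That form is controlled by two elementary lemmas, which replace the empirical process theory used in earlier arguments.
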